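# A SHORT PROOF OF VAN RYZIN'S THEOREMS ON REPETITIVE PLAY WITH UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A statistician faces the same finite decision problem again and again. Nature's moves form an arbitrary sequence, fixed in advance, and each move is revealed once its game is over. The distributions of the observations are unknown. Van Ryzin [9] proposed estimating them from past play and acting in a way that is Bayes, under the estimates, against the empirical distribution of Nature's past moves. Let $W_N$ be the average loss in $N$ games, and $\phi(p_N)$ the Bayes risk against the empirical distribution of all $N$ moves. He proved that $W_N-\phi(p_N)\to0$ in probability, uniformly in Nature's sequence. He did so for non-degenerate discrete distributions (Theorems 5.1–5.3 of [9], with rates under a tail condition), and for a.e. continuous densities on $\mathbb R^q$ estimated by suitable kernels (Theorem 7.1 of [9]). This paper gives one short proof of all these theorems, for the same strategies.

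The difficulty is to bound the loss caused by changes in the action that currently looks best. In [9] each stage is treated by the Berry–Esseen theorem. In the continuous case this calls for pointwise asymptotics of the second and third moments of the kernel, a separate treatment of points of small density, and bandwidths with $kh_k^{4q}\to\infty$. Later work on related rules also estimates the chance of a change stage by stage. Devroye, Lugosi and Neu [3] use binomial and normal computations. Li and Tewari [8], whose problem is the closest to ours, reduce to pairs of actions and apply the Littlewood–Offord theorem on several scales. See also [5].

We do not estimate the probability of a change at all. The cost of a change is a tent function of the gap between two actions, and a tent function has a non-negative Fourier transform. As a result, after symmetrization, the expected costs are bounded by a *telescoping* sum. Their total is at most twice the mean absolute error of the final gap (Lemma 4.2). This needs only independence and integrability. What remains is the $L^1$ error of the density estimates, which has to be bounded in any case, and a term that is zero for discrete distributions and tends to zero for kernels. The proof uses no normal approximation, small-ball inequality, martingale convergence theorem or pointwise density asymptotics.

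Sections 2 and 3 give the notation and the strategies. Section 4 proves one inequality that covers both cases. Section 5 deduces that $\mathbf E|W_N-\phi(p_N)|\to0$ uniformly for non-degenerate discrete distributions, at the rate $N^{-1/2}$ if $\sum_x f_\theta(x)^{1/2}<\infty$ for each $\theta$. Section 6 deduces the convergence for arbitrary Lebesgue densities, when the kernel is a bounded probability density, $h_k\to0$ and $kh_k^q\to\infty$. These hypotheses are weaker than those of [9]. Section 7 contains some remarks.

Several ingredients are borrowed. Lemma 4.1 is a form of Hannan's argument for play against the past [7]; see also Lemma 3.1 of [2]. The three-term decomposition in Lemma 4.4 and its martingale step are adapted from [9]. The integral formula (4.3) is classical, and was applied to moments of sums by von Bahr and Esseen [1]. Controlling concentration through the modulus of a characteristic function is an idea of Esseen [6]. That kernel estimates converge in $L^1$ without continuity assumptions is known from Devroye and Wagner [4]. What appears to be new is Lemma 4.2 and its use here. No result of these papers is assumed below.

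**2. Preliminaries.** Nature chooses $\theta\in\{1,\dots,m\}$, the statistician chooses $d\in\{1,\dots,n\}$, and the loss is $L(\theta,d)$. An increasing affine change of $L$ leaves the strategies below unchanged and only rescales $W_N-\phi(p_N)$. We therefore take $0\le L\le1$.

Under $\theta$ the observation has distribution $P_\theta$, with density $f_\theta$ relative to $\mu$. In the *discrete case* $\mu$ is counting measure on a countable set. In the *continuous case* it is Lebesgue measure on $\mathbb R^q$. Put $F=f_1+\dots+f_m$. The Bayes risk against a probability vector $p$ is

$$\phi(p)=\int\min_d\sum_\theta p_\theta L(\theta,d)f_\theta(x)\,d\mu(x).$$

Fix a sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, and let $X_1,X_2,\dots$ be independent, with $X_k$ distributed as $P_{\theta_k}$. Let $p_N$ be the empirical distribution of $\theta_1,\dots,\theta_N$. Then

$$N\phi(p_N)=\int\min_d s_N^d\,d\mu,\qquad s_N^d(x)=\sum_{k=1}^NL(\theta_k,d)f_{\theta_k}(x).\tag{2.1}$$

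**3. The sequential strategies.** In the discrete case let $g_k(u,x)$ be $1$ if $u=x$ and $0$ otherwise. In the continuous case let

$$g_k(u,x)=h_k^{-q}K\big((x-u)/h_k\big),$$

where $h_k>0$ and $K$ is a bounded Borel probability density. In both cases $g_k\ge0$ and $\int g_k(u,x)\,d\mu(x)=1$. Write

$$Y_k(x)=g_k(X_k,x),\qquad S_k^d(x)=\sum_{\nu=1}^kL(\theta_\nu,d)Y_\nu(x),\qquad S_0^d=0.$$

Van Ryzin estimates $f_\theta$ by the average $\hat f_{k\theta}$ of the $Y_\nu$ with $\nu\le k$ and $\theta_\nu=\theta$, or by zero if there are none. Thus $\sum_\theta p_{k\theta}L(\theta,d)\hat f_{k\theta}=S_k^d/k$, and his strategy, (3.7) of [9], can be described as follows.

*At stage $k$, draw an action according to $t_k(X_k)$, where $t_k(x)$ is a probability vector carried by the actions $d$ that minimize $S_{k-1}^d(x)$.*

Ties may be resolved in any way that makes $t_k(x)$ a measurable function of $x$ and the first $k-1$ moves and observations. The average loss and average risk are

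$$W_N=N^{-1}\sum_{k=1}^Nw_k(X_k),\qquad R_N=\mathbf EW_N,\qquad\text{where }\ w_k(x)=\sum_dt_k^d(x)L(\theta_k,d).$$

Our bound involves the following quantities, none of which depends on $\boldsymbol\theta$ or on the treatment of ties. Here $X,X'$ are independent with distribution $P_\theta$, and square brackets denote indicators.

$$\begin{aligned}
\delta&=\inf_{\theta,x}P_\theta(X\ne x),\qquad\qquad b_N=\max_{k\le N}\ \sup_{u,x}g_k(u,x),\\
\rho_N&=\int\min\{F,(b_NF/N)^{1/2}\}\,d\mu,\\
\beta_k&=\max_\theta\int|E_\theta g_k(X,x)-f_\theta(x)|\,d\mu(x),\\
\gamma_k&=\max_\theta\int E_\theta\big([X'\ne x]\min\{g_k(X,x),g_k(X',x)\}\big)\,d\mu(x).
\end{aligned}$$

Let $\bar\beta_N$ and $\bar\gamma_N$ be the averages of $\beta_k$ and $\gamma_k$ over $k\le N$. Since $F$ is integrable, dominated convergence shows that

$$\rho_N\to0\quad\text{whenever}\quad b_N/N\to0.\tag{3.1}$$

**4. Four lemmas.** Define the tent function $\tau(z,s)=(|z|-|s|)^+$.

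LEMMA 4.1. *Let $\ell_1,\dots,\ell_N\in\mathbb R^n$, $S_0=0$ and $S_k=\ell_1+\dots+\ell_k$. Let $t_k$ be a probability vector carried by the $d$ that minimize $S_{k-1}^d$. Then*

$$0\le\sum_{k=1}^N(t_k,\ell_k)-\min_dS_N^d\le\sum_{d<e}\sum_{k=1}^N\tau(\ell_k^d-\ell_k^e,\ S_{k-1}^d-S_{k-1}^e).\tag{4.1}$$

PROOF. If $d$ minimizes $S_{k-1}$ and $e$ minimizes $S_k$, then

$$\ell_k^d-(\min S_k-\min S_{k-1})=S_k^d-S_k^e=(\ell_k^d-\ell_k^e)-|S_{k-1}^d-S_{k-1}^e|.$$

The middle expression is non-negative, and it vanishes if $d=e$. The last is at most $\tau(\ell_k^d-\ell_k^e,S_{k-1}^d-S_{k-1}^e)$. So the first lies between zero and the sum of these tents over all pairs. Average over $d$ with weights $t_k^d$, and sum over $k$. ∎

The next lemma is the main step.

LEMMA 4.2. *Let $Z_1,\dots,Z_N$ be independent integrable random variables, and $Z_1',\dots,Z_N'$ an independent copy of the sequence. Put $T_0=0$ and $T_k=Z_1+\dots+Z_k$. Then for every real $c$,*

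$$\sum_{k=1}^N\mathbf E\,\tau(Z_k-Z_k',T_{k-1})\le2\,\mathbf E|T_N-c|.\tag{4.2}$$

PROOF. Let $d\lambda(\omega)=d\omega/(\pi\omega^2)$ on the real line, so that

$$|s|=\int(1-\cos\omega s)\,d\lambda(\omega).\tag{4.3}$$

Since $\tau(z,s)=\frac12|s+z|+\frac12|s-z|-|s|$, it follows that

$$\tau(z,s)=\int\cos\omega s\,(1-\cos\omega z)\,d\lambda(\omega).\tag{4.4}$$

Put $a_k(\omega)=|\mathbf Ee^{i\omega Z_k}|$ and $\chi_k(\omega)=|\mathbf Ee^{i\omega T_k}|$. Then $\chi_0=1$ and $\chi_k=\chi_{k-1}a_k$. By independence,

$$\mathbf E\big\{\cos\omega T_{k-1}\,\big(1-\cos\omega(Z_k-Z_k')\big)\big\}\le\chi_{k-1}(1-a_k^2)\le2\chi_{k-1}(1-a_k)=2(\chi_{k-1}-\chi_k).$$

Sum over $k$ and integrate with respect to $\lambda$. Fubini's theorem applies by (4.3), because $\mathbf E|Z_k-Z_k'|<\infty$. By (4.4), the left side of (4.2) is at most

$$2\int(1-\chi_N)\,d\lambda\le2\int\big(1-\mathbf E\cos\omega(T_N-c)\big)\,d\lambda=2\,\mathbf E|T_N-c|.\qquad∎$$

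LEMMA 4.3. *For each $d$,*

$$\int\mathbf E|S_N^d-s_N^d|\,d\mu\le N\eta_N,\qquad\text{where }\ \eta_N=2\rho_N+3\bar\beta_N.$$

PROOF. Fix $x$, and write $S=S_N^d(x)$, $s=s_N^d(x)$ and $M=\mathbf ES$. The summands of $S$ are independent and lie in $[0,b_N]$, so $\operatorname{Var}S\le b_NM$. Also $\mathbf E|S-M|\le2M$. Hence $\mathbf E|S-M|\le\psi(M)$, where $\psi(y)=2\min\{y,(b_Ny)^{1/2}\}$. The function $\psi$ is increasing with Lipschitz constant $2$, and $s\le NF(x)$. Therefore

$$\mathbf E|S-s|\le\psi(M)+|M-s|\le\psi(NF(x))+3|M-s|.$$

Now integrate, using $\int\psi(NF)\,d\mu=2N\rho_N$ and $\int|M-s|\,d\mu\le N\bar\beta_N$. ∎

LEMMA 4.4. *If $\delta>0$, then for every $\boldsymbol\theta$ and every $N$,*

$$\mathbf E|W_N-\phi(p_N)|\le N^{-1/2}+6n^2\delta^{-1}(\rho_N+\bar\beta_N+\bar\gamma_N).\tag{4.5}$$

PROOF. By (2.1), $N\{W_N-\phi(p_N)\}=A+B+C$, where

$$\begin{aligned}
A&=\sum_{k=1}^N\Big\{w_k(X_k)-\int w_kY_k\,d\mu\Big\},\\
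B&=\int\Big\{\sum_{k=1}^Nw_kY_k-\min_dS_N^d\Big\}\,d\mu,\\
C&=\int\big\{\min_dS_N^d-\min_ds_N^d\big\}\,d\mu.
\end{aligned}$$

(i) The $k$th term of $A$ lies in $[-1,1]$. Its conditional mean given $X_1,\dots,X_{k-1}$ is $\int w_k(f_{\theta_k}-\mathbf EY_k)\,d\mu$, which has modulus at most $\beta_k$. With their conditional means subtracted, the terms are orthogonal and have second moments at most $1$. Thus $\mathbf E|A|\le N^{1/2}+N\bar\beta_N$.

(ii) Apply Lemma 4.1 at each $x$, with $\ell_k^d=L(\theta_k,d)Y_k(x)$. The integrand of $B$ lies between $0$ and the right side of (4.1). Fix $x$ and a pair $d<e$, and put

$$Z_k=\{L(\theta_k,d)-L(\theta_k,e)\}Y_k(x),\qquad T_k=S_k^d(x)-S_k^e(x).$$

Form $Y_k'$ and $Z_k'$ in the same way from an independent copy $(X_k')$ of the observations. Since $\tau(z,s)\le|z|$ and $\tau(z,s)\le\tau(z-z',s)+|z'|$, we have

$$\tau(Z_k,T_{k-1})\le\tau(Z_k-Z_k',T_{k-1})+\min\{Y_k(x),Y_k'(x)\}.$$

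Multiply by $[X_k'\ne x]$, which is independent of $(Z_k,T_{k-1})$ and has mean at least $\delta$. Take expectations, sum over $k$, and apply Lemma 4.2 with $c=s_N^d(x)-s_N^e(x)$. This gives, at the point $x$,

$$\delta\sum_{k=1}^N\mathbf E\,\tau(Z_k,T_{k-1})\le2\mathbf E|S_N^d-s_N^d|+2\mathbf E|S_N^e-s_N^e|+\sum_{k=1}^N\mathbf E\big([X_k'\ne x]\min\{Y_k,Y_k'\}\big).$$

Integrate over $x$ and sum over pairs. By Lemma 4.3, $\mathbf E|B|\le\delta^{-1}\binom n2N(4\eta_N+\bar\gamma_N)$.

(iii) The integrand of $C$ has modulus at most $\sum_d|S_N^d-s_N^d|$. By Lemma 4.3, $\mathbf E|C|\le nN\eta_N$.

Adding the three bounds and using $\delta\le1$ gives (4.5). ∎

**5. The discrete case.** A distribution is called non-degenerate if it is not concentrated at one point.

THEOREM 5.1. *In the discrete case, suppose that every $P_\theta$ is non-degenerate. Then*

$$\sup_{\boldsymbol\theta}\mathbf E|W_N-\phi(p_N)|\to0.$$

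*If also $Q=\sum_\theta\sum_xf_\theta(x)^{1/2}<\infty$, then the supremum is at most $(1+6n^2Q/\delta)N^{-1/2}$.*

PROOF. Non-degeneracy gives $\delta=1-\max_{\theta,x}f_\theta(x)>0$. We have $b_N=1$ and $\beta_k=0$. Also $\gamma_k=0$, because $g_k(X',x)=0$ when $X'\ne x$. Finally $\rho_N\to0$ by (3.1), and $\rho_N\le QN^{-1/2}$. Apply (4.5). ∎

Markov's inequality and $|R_N-\phi(p_N)|\le\mathbf E|W_N-\phi(p_N)|$ give the discrete results of [9].

COROLLARY 5.1 (Theorems 5.1–5.3 and Corollary 5.3.1 of [9]). *In the discrete case, suppose that every $P_\theta$ is non-degenerate. Then, uniformly in $\boldsymbol\theta$, $R_N-\phi(p_N)\to0$ and $W_N-\phi(p_N)\to0$ in probability. If also $Q<\infty$, then, uniformly in $\boldsymbol\theta$, $R_N-\phi(p_N)=O(N^{-1/2})$ and $N^{1/2}(\log N)^{-1}\{W_N-\phi(p_N)\}\to0$ in probability.*

**6. The continuous case.**

THEOREM 6.1. *Let $f_1,\dots,f_m$ be any probability densities on $\mathbb R^q$, and $K$ any bounded Borel probability density. If $h_k\to0$ and $kh_k^q\to\infty$, then*

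$$\sup_{\boldsymbol\theta}\mathbf E|W_N-\phi(p_N)|\to0.$$

PROOF. Here $\delta=1$. By (4.5) it is enough to show that $\rho_N$, $\beta_k$ and $\gamma_k$ tend to zero.

(i) Since $h_k^{-q}=o(k)$, we have $b_N=(\sup K)\max_{k\le N}h_k^{-q}=o(N)$. So $\rho_N\to0$ by (3.1).

(ii) Since $E_\theta g_k(X,x)=\int K(v)f_\theta(x-h_kv)\,dv$,

$$\beta_k\le\max_\theta\int K(v)\,\|f_\theta(\cdot-h_kv)-f_\theta\|_1\,dv.$$

This tends to zero by continuity of translation in $L^1$ and dominated convergence.

(iii) Put $J(z)=\int\min\{K(v),K(v+z)\}\,dv\le1$. One of $v$ and $v+z$ has norm at least $\|z\|/2$. Hence $J(z)\le2\int_{\|v\|\ge\|z\|/2}K(v)\,dv$, which tends to zero as $\|z\|\to\infty$. The substitution $x=X+h_kv$ gives

$$\gamma_k\le\max_\theta E_\theta J\big((X-X')/h_k\big).$$

Since $X\ne X'$ almost surely, $\gamma_k\to0$ by dominated convergence. ∎

COROLLARY 6.1. *Under the hypotheses of Theorem 6.1, uniformly in $\boldsymbol\theta$, $R_N-\phi(p_N)\to0$ and $W_N-\phi(p_N)\to0$ in probability.*

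This follows in the same way as Corollary 5.1. It contains Theorem 7.1 and Corollary 7.1 of [9], because $h_k\to0$ and $kh_k^{4q}\to\infty$ imply $kh_k^q\to\infty$. Three further assumptions made there are not needed: a.e. continuity of the $f_\theta$, monotonicity of the $h_k$, and $\|u\|^qK(u)\to0$.

**7. Final remarks.** The results also hold if $w_k(X_k)$ in $W_N$ is replaced by the loss of the action actually drawn. Only $A$ changes. Conditionally on past observations and actions, its terms have the same means and bounds as before. As in [9], nothing is claimed about almost sure convergence of $W_N-\phi(p_N)$.

Non-degeneracy cannot simply be omitted from Theorem 5.1. Take $m=n=2$ with zero-one loss, and let $P_1=P_2$ be a point mass. If $\boldsymbol\theta=(1,2,1,2,\dots)$ and ties go to action $2$, then $W_N=1$ while $\phi(p_N)\le\frac12$.

Lemmas 4.1 and 4.2 also shorten the analysis in [8] for a loss sequence $\ell_k\in[0,1]^n$ fixed in advance. There $t_k$ minimizes $\sum_{\nu<k}\epsilon_\nu\ell_\nu$, where the $\epsilon_\nu$ are independent fair zero-one variables. For $Z_k=\epsilon_k(\ell_k^d-\ell_k^e)$, the variable $|Z_k-Z_k'|$ has the same distribution as $|Z_k|$. So (4.2) with $c=\mathbf ET_N$ gives $\sum_k\mathbf E\tau(Z_k,T_{k-1})\le N^{1/2}$. Take expectations in (4.1) for the vectors $\epsilon_k\ell_k$, and use $\mathbf E\min\le\min\mathbf E$. The result is

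$$\mathbf E\sum_{k=1}^N(t_k,\ell_k)-\min_d\sum_{k=1}^N\ell_k^d\le n(n-1)N^{1/2}.$$

The bound in Corollary 4.4.2 of [8] is of order $n^2(N\log\log N)^{1/2}$.
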